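# An Out-of-Sample Risk Comparison of PCA Least Squares vs Ridge Regression for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed design, least squares on the leading principal components (PCA-OLS) has at most 4 times the risk of ridge regression (RR), whatever the design. The known instance-wise comparisons out of sample assume independent sub-Gaussian coordinates. We prove a comparison for every covariate distribution, regression function, sample size and penalty. Weight the squared error at a test point of leverage $h$ by $(1-h)^2$, and draw the PCA threshold uniformly between the ridge penalty and twice that penalty. The risk of PCA-OLS is then within an absolute constant factor of the risk of RR. For bounded features this compares the ordinary prediction risks, with no logarithm and no additive term. The theorem fails if the exponent 2 is lowered or if the threshold is fixed at the penalty. Without the weight, RR can be consistent while every choice of principal components is inconsistent.

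## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, where $X$ has law $P$ on a separable Hilbert space. Suppose that
$$Y=f(X)+\epsilon,\qquad \mathbb E[\epsilon\mid X]=0,\qquad \operatorname{Var}(\epsilon\mid X)=\sigma^2\ge0,\qquad \mathbb Ef(X)^2<\infty .$$
We assume nothing about $P$, and $f$ need not be linear. Taking $X$ to be a feature vector covers kernel regression. An estimator $\hat\beta$ built from $n$ observations has out-of-sample risk
$$\mathrm{Risk}_n(\hat\beta)=\mathbb E\big(X^\top\hat\beta-f(X)\big)^2 .$$

Dhillon et al. (2013) proved that PCA-OLS is within a factor 4 of RR when the risk is measured on the training points. Their theorem holds for every design, because both risks split into a sum over principal components. At a new point the bias no longer splits.

The closest out-of-sample results are those of Wu et al. (2026) and Kim et al. (2026). Together they show that PCA-OLS matches gradient descent, which in turn matches RR, up to constants. They assume a linear $f$, a bounded signal-to-noise ratio, and whitened covariates with independent, symmetric, sub-Gaussian coordinates. For Gaussian covariates, Kim et al. also compare PCA-OLS with all monotone spectral filters, which we do not attempt. For general kernels, Dicker et al. (2017) compare upper bounds and minimax rates, rather than the two risks at a given instance.

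We show that an assumption-free comparison with RR survives out of sample, provided test points are weighted by their leverage, and that the weight we use has the smallest possible exponent.

### 1.1 The Weighted Risk of Ridge Regression (RR)

Let $S=\sum_{i\le n}X_iX_i^\top$ and $\lambda>0$. We do not divide by $n$, so that $\lambda$ keeps its meaning when the sample size changes. The ridge estimator and the leverage of a test point are
$$\hat\beta_\lambda=(S+\lambda)^{-1}\sum_{i\le n}X_iY_i,\qquad h(x)=x^\top(S+xx^\top+\lambda)^{-1}x\in[0,1).$$
Define the weighted risk
$$\mathrm{Risk}^\circ_n(\hat\beta)=\mathbb E\Big[(1-h(X))^2\big(X^\top\hat\beta-f(X)\big)^2\Big].$$
Factors of $1-h$ are familiar from leave-one-out analysis (Forster and Warmuth, 2002). Our use of exchangeability follows that work and Mourtada and Rosasco (2022).

In all proofs we rescale $X$ so that $\lambda=1$. For a finite set $I$ of sample indices, let $K^I=(X_i^\top X_j)_{i,j\in I}$ and $S^I=\sum_{i\in I}X_iX_i^\top$. Put
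$$G^I=(1+S^I)^{-1},\qquad T^I(x)=1+x^\top G^Ix,\qquad w^I(x)=(X_i^\top G^Ix)_{i\in I},$$
$$R^I=(1+K^I)^{-1},\qquad r^I=R^I\mathbf f,\qquad \mathbf f=(f(X_i))_i .$$
RR trained on $I$ predicts $w^I(x)^\top\mathbf Y$, and $1-h(x)=1/T^I(x)$. Also $R^I_{ij}=\delta_{ij}-X_i^\top G^IX_j$ and $0\prec R^I\preceq1$. Vectors and matrices are padded with zeros when the index set grows.

Let $U$ be the disjoint union of $I$ and $J$. Write $R=R^U$ and $M=(R_{JJ})^{-1}$. Block inversion gives
$$M_{jk}=\delta_{jk}+X_j^\top G^IX_k,\qquad R-R^I=R_{\cdot J}MR_{J\cdot},\tag{1}$$
and, for $j\in J$ and $z$ supported on $I$,
$$w^I(X_j)^\top z=-\big(M(Rz)_J\big)_j .\tag{2}$$
Write $\|y\|_J^2=y_J^*My_J$. Since $0\preceq R-R^I\preceq1$, every complex vector $z$ satisfies
$$\|(R-R^I)z\|\le\|Rz\|_J\le\|z\|.\tag{3}$$

**Lemma 1.** *With $|U|=n+1$,*
$$\mathrm{Risk}_n^\circ(\hat\beta_\lambda)=\frac1{n+1}\,\mathbb E\Big[\sigma^2\sum_{i\ne j}(R^U_{ij})^2+\|r^U\|^2\Big].$$

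The second term is the fixed design bias of RR. The short proof is in the appendix.

## 2. Least Squares with PCA (PCA-OLS), Out of Sample

Let $(s_k,\phi_k)$ be the eigenpairs of $S$. PCA-OLS with threshold $t>0$ is
$$\hat\beta_{PCA,t}=\sum_{k:\,s_k\ge t}\frac{\phi_k\phi_k^\top}{s_k}\sum_{i\le n}X_iY_i .$$
The leverage $h$ is always computed with the ridge penalty $\lambda$. The letter $C$ denotes absolute constants, which we do not optimize.

**Theorem 2.** *(Bounded Risk Inflation for Every Design) Let $t$ be uniform on $[\lambda,2\lambda]$ and independent of the data. For all $P$, $f$, $\sigma$, $n\ge1$ and $\lambda>0$,*
$$\mathrm{Risk}_n^\circ(\hat\beta_{PCA,t})\le C\,\mathrm{Risk}_n(\hat\beta_\lambda).$$
*The weight may also be placed on both sides:*
$$\mathrm{Risk}_n^\circ(\hat\beta_{PCA,t})\le C\max_{m\in\{n-1,\,n,\,n+3\}}\mathrm{Risk}^\circ_m(\hat\beta_\lambda).$$

The left side is an average over $t$, so on each instance some deterministic threshold in $[\lambda,2\lambda]$ satisfies both bounds.

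The difficulty is that PCA-OLS is a discontinuous function of the design. We expand the cutoff in a Fourier series and bound each frequency separately. Set $N=n+1$ and
$$B_m=\mathbb E\|r^I\|^2\ \ (|I|=m),\qquad B=\max\{B_n,B_{n+1},B_{n+4}\}<\infty .$$
For real $\tau$, define
$$v_\tau^I=e^{\mathrm i\tau R^I}r^I,\qquad \mu(\tau)=N\,\mathbb E\left|\frac{w^I(X)^\top v^I_\tau}{T^I(X)}\right|^2\quad(|I|=n).$$

**Lemma 3.** *(Sublinear Growth) For all $\tau$, we have $\mu(\tau)\le CB(1+|\tau|)^{10/11}$.*

A plain leave-one-out argument gives the exponent 2, while the theorem needs an exponent below 1. Lemma 3 is the main step, and it is proved in the appendix.

**Proof of Theorem 2.** Take $I=\{1,\dots,n\}$ and drop the superscript. Let $k=(X_i^\top X)_{i\in I}$, $w=w(X)=Rk$ and $T=T(X)$. PCA-OLS predicts $k^\top g_t(K)\mathbf Y$, where $g_t(s)=\mathbf 1\{s\ge t\}/s$. Given the covariates, each squared error splits into variance and squared bias.

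*Variance.* Since $t\ge1$, we have $0\le g_t(s)\le2/(1+s)$. Hence $\sigma^2k^\top g_t(K)^2k\le4\sigma^2k^\top R^2k$. The variance of PCA-OLS is thus at most 4 times that of RR at every test point, as in Dhillon et al. (2013).

*Bias.* Let $a=1/(1+t)\in[1/3,1/2]$. The two biases differ by $w^\top\psi_a(R)r$, where
$$\psi_a(z)=\frac{1}{1-z}\ \text{ for } z\le a,\qquad \psi_a(z)=-\frac1z\ \text{ for } z>a .$$
For $z\in(0,1]$,
$$\psi_a(z)=-1+\Big(\frac1a+\frac1{1-a}\Big)\mathbf 1\{z\le a\}-\int_0^1\mathbf 1\{z\le c\}\,\psi_a'(c)\,dc .$$
Here $\psi_a'$ is the derivative away from $a$, and $|\psi_a'|\le9$. With $F(c)=w^\top\mathbf 1\{R\le c\}\,r/T$, we get
$$\frac{|w^\top\psi_a(R)r|}{T}\le|F(1)|+\frac92|F(a)|+9\int_0^1|F(c)|\,dc .$$
The density of $a$ is at most 9. The mean square of the left side over $t$ is therefore at most $C\big(F(1)^2+\int_0^1F^2\big)$.

Let $\varphi(\tau)=w^\top v_\tau/T$, so that $F(1)=\varphi(0)$. The functions $e^{\mathrm i\pi\ell c}$, for odd integers $\ell$, form an orthonormal basis of $L^2[0,1]$. The spectral decomposition of $R$ gives
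$$\int_0^1F(c)e^{\mathrm i\pi\ell c}\,dc=-\frac{\varphi(0)+\varphi(\pi\ell)}{\mathrm i\pi\ell}.$$
By Parseval's identity and Lemma 3,
$$\mathbb E\Big(\frac{w^\top\psi_a(R)r}{T}\Big)^2\le\frac CN\Big(\mu(0)+\sum_{\ell\text{ odd}}\frac{\mu(\pi\ell)}{\ell^2}\Big)\le\frac{CB}N .$$
Together with the variance bound, this gives
$$\mathrm{Risk}_n^\circ(\hat\beta_{PCA,t})\le4\,\mathrm{Risk}_n^\circ(\hat\beta_\lambda)+CB/N .$$

*Bounding $B$.* Lemma 1 gives $B_{m+1}\le(m+1)\mathrm{Risk}^\circ_m(\hat\beta_\lambda)$, which proves the second claim.

For the first claim, write $\mathcal R=\mathrm{Risk}_n(\hat\beta_\lambda)$, so that $B_{n+1}\le N\mathcal R$. Add a set $J$ of fresh points to $I$, and let $e_j=f(X_j)-w^I(X_j)^\top\mathbf f$ for $j\in J$. By (2), $e=Mr^U_J$. By (3) and $M\succeq1$,
$$\|r^U-r^I\|^2\le\|r^U\|_J^2=e^\top M^{-1}e\le\|e\|^2 .$$
Also $\mathbb E\|e\|^2\le|J|\mathcal R$. Applying this with $|J|=1$ and then $|J|=4$ gives $\sqrt B\le(\sqrt N+3)\sqrt{\mathcal R}$. ∎

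If the conditional noise variance ranges over $[\sigma^2,\kappa\sigma^2]$, the only change is that the factor 4 becomes $4\kappa$. The theorem also controls the unweighted risk.

**Corollary 4.** *Let $t$ and $C$ be as in Theorem 2, and let $p_\lambda=\mathbb P(h(X)>1/2)$.*

*(a) If $\|X\|\le L$ almost surely, then*
$$\mathrm{Risk}_n(\hat\beta_{PCA,t})\le C\,(1+L^2/\lambda)^2\,\mathrm{Risk}_n(\hat\beta_\lambda).$$

*(b) If $|f|\le L$, then PCA-OLS with predictions clipped to $[-L,L]$ has risk at most $4C\,\mathrm{Risk}_n(\hat\beta_\lambda)+4L^2p_\lambda$.*

*(c) Suppose that $f(x)=x^\top\beta$ and $\mathbb E(u^\top X)^4\le\kappa(\mathbb E(u^\top X)^2)^2<\infty$ for all $u$. Then there is an event $\mathcal A$, determined by the training covariates and of probability at least $1-4\kappa p_\lambda$, such that*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,(X^\top\hat\beta_{PCA,t}-f(X))^2\big]\le8C\,\mathrm{Risk}_n(\hat\beta_\lambda).$$

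**Proof.** For (a), use $(1-h)^{-1}\le1+L^2/\lambda$. For (b), split according to whether $h\le1/2$. For (c), let $\mathcal A$ be the event that $\{x:h(x)>1/2\}$ has $P$-measure at most $1/(4\kappa)$. Markov's inequality gives the stated probability. On $\mathcal A$, Cauchy–Schwarz shows that this set carries at most half of the mean square of any linear function. ∎

Part (a) gives a constant factor for every bounded kernel once $\lambda\ge L^2$, that is, once the normalized penalty $\lambda/n$ is at least $L^2/n$. This is the range in which Mourtada and Rosasco (2022) bound the risk of RR itself up to constants. For (b) and (c), exchangeability gives $p_\lambda\le2\,\mathbb Eh=2\,\mathrm{df}/(n+1)$, where $\mathrm{df}$ is the expected trace of the ridge hat matrix on $n+1$ points.

## 3. Examples

Theorem 2 differs from the fixed design theorem by its weight and by its random threshold. Both are needed.

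**Proposition 5.**

*(a) (The weight cannot be dropped.) For all large $n$ there are a mixture $P$ of two centered Gaussians, a linear $f$ with $\mathbb Ef^2\le3$, and a penalty $\lambda$, such that $\mathrm{Risk}_n(\hat\beta_\lambda)\le Cn^{-1/2}$ when $\sigma=1$. Yet with probability at least $0.99$, least squares on every subset of the principal components has out-of-sample squared error at least $1/8$.*

*(b) (The exponent is sharp.) For $0\le a<2$, the first inequality of Theorem 2 is false if $(1-h)^2$ is replaced by $(1-h)^a$.*

*(c) (The threshold cannot be fixed at $\lambda$.) The ratio $\mathrm{Risk}^\circ_n(\hat\beta_{PCA,\lambda})/\mathrm{Risk}_n(\hat\beta_\lambda)$ is unbounded, even over problems with linear $f$ and $\|X\|^2\le2\lambda$.*

In (a), half of the points are interpolated through irrelevant coordinates, so they count in testing but not in training. The best coefficient for them lies halfway between keeping a component and dropping it. Example (b) places such points near the interpolation threshold, where errors are amplified by $(1-h)^{-1}$. In (c), the signal direction has nearly the same sample eigenvalue as a group of undersampled directions. The eigenvectors mix, and the threshold falls between them. The constructions are in the appendix.

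## 4. Conclusion

For every covariate distribution, PCA-OLS with a random threshold predicts within a constant factor of RR once test points are weighted by $(1-h)^2$. RR can thus gain more than a constant only at test points whose leverage is close to one. At those points it can gain a polynomial factor, already for a mixture of two Gaussians.

## Appendix A.

### Proof of Lemma 1

Take $J=\{j\}$ in (1) and (2). Then $R_{jj}=1/T^{U\setminus j}(X_j)$, and
$$\frac{w^{U\setminus j}(X_j)^\top z}{T^{U\setminus j}(X_j)}=-(Rz)_j\qquad\text{whenever } z_j=0.\tag{4}$$
So the error of RR at the held-out point $X_j$, multiplied by $1-h$, equals $-r^U_j-\sum_{i\ne j}R_{ji}\epsilon_i$. Square, take expectations, and average over $j$. ∎

### Proof of Lemma 3

By conjugation we may assume $\tau\ge0$. Let $|U|=N$, $R=R^U$ and $v=v^U_\tau$. For $j\in U$, put
$$v^{(j)}=v_\tau^{U\setminus j},\qquad u_j=(Rv^{(j)})_j,\qquad \rho_j=N\int\Big(\frac1{T^U(x)}-\frac1{T^{U\setminus j}(x)}\Big)P(dx)\ge0 .$$
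By (4) and exchangeability, $\mu(\tau)=\mathbb E\sum_j|u_j|^2$. In particular $\mu(\tau)\le NB_n<\infty$ for all $\tau$.

The number $\rho_j$ measures how much $X_j$ lowers the leverage of unseen points. Step 2 treats the indices with small $\rho_j$, and Step 3 the rest. Steps 1 and 3 borrow the idea of the hybrid and adversary arguments for quantum search (Bennett et al., 1997; Ambainis, 2002), which is to track how fast unitary evolutions on neighboring inputs separate. The coupling in Step 2 is a form of correlated sampling (Kleinberg and Tardos, 2002).

**Step 1: removing one point.** Let $\mathcal N(\tau)=\mathbb E\sum_jR_{jj}\|v-v^{(j)}\|^2$. We claim that
$$\mathcal N(\tau)\le B+2\int_0^\tau\sqrt{B\mu(s)}\,ds.\tag{5}$$
At $\tau=0$, (3) gives $R_{jj}\|v-v^{(j)}\|^2\le(r^U_j)^2$, so $\mathcal N(0)\le B$. The norms of $v$ and $v^{(j)}$ do not depend on $\tau$. By (1),
$$\frac d{d\tau}\,v^*v^{(j)}=-\mathrm i\,v^*(R-R^{U\setminus j})v^{(j)}=-\mathrm i\,\overline{(Rv)_j}\;u_j/R_{jj}.$$
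Hence the derivative of $\sum_jR_{jj}\|v-v^{(j)}\|^2$ is at most $2\|r^U\|\,\|u\|$. Integration and Cauchy–Schwarz give (5).

**Step 2: small $\rho_j$.** We claim that, for all $\delta,\rho>0$,
$$\mathbb E\sum_j\mathbf 1\{\rho_j\le\rho\}|u_j|^2\le\frac{6B}\delta+12B+9\delta\rho\,\mathcal N(\tau).\tag{6}$$

Let $\Pi$ be a Poisson process of pairs $(x,\nu)$, independent of the sample, with the finite intensity $\delta N\,P(dx)\,\nu^{-2}d\nu$ on $\{\nu\ge1\}$. For a sample $I$, let $\Pi^I$ consist of the pairs with $\nu\ge T^I(x)$. Define
$$Q^I=\sum_{(x,\nu)\in\Pi^I}\frac{xx^\top}\nu,\qquad \alpha^I=(1+S^I+Q^I)^{-1}\sum_{i\in I}X_i\,(v^I_\tau)_i .$$
Thus $\alpha^I$ is the ridge fit to the labels $v_\tau^I$ with the extra penalty $Q^I$.

We first bound this fit out of sample. Fix $I$ with $|I|=n$, and let $y=(X_i^\top\alpha^I)_{i\in I}$. The normal equations give
$$(\alpha^I)^*Q^I\alpha^I\le\|y\|\,\|v_\tau^I\|-\|y\|^2\le\|r^I\|^2/4 .$$
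Adding a pair $(x,\nu)$ with $\nu\ge T^I(x)$ to $\Pi^I$ divides $x^\top\alpha^I$ by $1+x^\top(1+S^I+Q^I)^{-1}x/\nu$, which is at most 2.

Mecke's formula states that $\mathbb E\sum_{p\in\Pi}\Phi(p,\Pi)=\int\mathbb E\,\Phi(p,\Pi+\delta_p)\,\Lambda(dp)$ for $\Phi\ge0$ and a Poisson process of intensity $\Lambda$ (Last and Penrose, 2017, Theorem 4.1). It yields
$$\frac{\|r^I\|^2}4\ge\mathbb E_\Pi\sum_{\Pi^I}\frac{|x^\top\alpha^I|^2}\nu\ge\delta N\int\frac{\mathbb E_\Pi|x^\top\alpha^I|^2}{8\,T^I(x)^2}\,P(dx).$$
Put $g_j=X_j^\top\alpha^{U\setminus j}/T^{U\setminus j}(X_j)$. By exchangeability,
$$\mathbb E\sum_j|g_j|^2\le2B/\delta.\tag{7}$$

We next compare $g_j$ with $u_j$. Let
$$\tilde G=(1+S^U+Q^U)^{-1},\qquad \tilde R_{ij}=\delta_{ij}-X_i^\top\tilde GX_j,\qquad \theta_j=R_{jj}/\tilde R_{jj}.$$
Then $R\preceq\tilde R\preceq1$ and $0<\theta_j\le1$. The matrix $\tilde R$ is $R^U$ for the covariates $(1+Q^U)^{-1/2}X_i$, so (2) applies to it.

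Let $\mathcal F_j$ be the event that $\Pi^{U\setminus j}=\Pi^U$. On this event, (2) gives $g_j=-\theta_j(\tilde Rv^{(j)})_j$. Write $R_j$ and $\tilde R_j$ for the $j$th columns, and set $d_j=R_j-\theta_j\mathbf 1_{\mathcal F_j}\tilde R_j$. Then
$$|u_j|\le|g_j|+|d_j^\top v|+\|d_j\|\,\|v-v^{(j)}\|.\tag{8}$$
The middle terms satisfy
$$\sum_j|d_j^\top v|^2\le(\|Rv\|+\|\tilde Rv\|)^2\le4\|r^U\|^2.\tag{9}$$

It remains to bound $\|d_j\|$. Off $\mathcal F_j$ we have $\|d_j\|^2\le R_{jj}$. On $\mathcal F_j$ we have $d_j=(1-\theta_j)R_j-\theta_j(\tilde R_j-R_j)$. Both $R$ and $\tilde R-R$ are positive contractions, so convexity gives
$$\|d_j\|^2\le(1-\theta_j)R_{jj}+\theta_j(\tilde R_{jj}-R_{jj})=2(1-\theta_j)R_{jj}.$$
The event $\mathcal F_j$ fails only if some pair has $T^U(x)\le\nu<T^{U\setminus j}(x)$. Given the sample, this has probability at most $\delta\rho_j$.

To bound $1-\theta_j$, let $\Delta_j(x)=T^{U\setminus j}(x)-T^U(x)$. By the Sherman–Morrison formula, $\Delta_j(x)=(X_j^\top G^Ux)^2/R_{jj}$. Since $G^U-\tilde G\preceq G^UQ^UG^U$,
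$$\frac{\tilde R_{jj}-R_{jj}}{R_{jj}}\le\sum_{\Pi^U}\frac{\Delta_j(x)}\nu\le\sum_{\Pi^U}\frac{\Delta_j(x)}{T^U(x)} .$$
The function $s/(1+s)$ is increasing and subadditive. Applying it gives $1-\theta_j\le\sum_{\Pi^U}\Delta_j/(T^U+\Delta_j)$, and therefore
$$\mathbb E_\Pi(1-\theta_j)\le\delta N\int\frac{\Delta_j}{T^U(T^U+\Delta_j)}\,dP=\delta\rho_j .$$
Altogether $\mathbb E_\Pi\|d_j\|^2\le3\delta\rho_jR_{jj}$. Squaring (8), summing over the indices with $\rho_j\le\rho$, and using (7) and (9) proves (6).

**Step 3: large $\rho_j$.** We claim that
$$\mathbb E\sum_j\rho_j^3|u_j|^2\le C(2+\tau)^2B.\tag{10}$$

In this step we work with a sample $V$ of size $n+4$, and $R$, $r$, $v_\tau$ refer to $V$. Let $J=(j_0,j_1,j_2,j_3)$ be an ordered quadruple of distinct indices. Put $I=V\setminus J$ and $M=(R_{JJ})^{-1}$, and define
$$\gamma_{ab}=\frac{M_{ab}}{\sqrt{M_{aa}M_{bb}}},\qquad \Gamma_J=\prod_{k=1}^3\gamma_{j_0j_k}^2 .$$
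For $k\ge1$ we have $T^I(X_{j_k})=M_{j_kj_k}$ and $T^{I\cup j_0}(X_{j_k})=M_{j_kj_k}(1-\gamma^2_{j_0j_k})$. The latter are the diagonal entries of the Schur complement of $M_{j_0j_0}$ in $M$. By Hadamard's inequality,
$$\Omega_J:=\prod_{k=1}^3\Big(\frac1{T^{I\cup j_0}(X_{j_k})}-\frac1{T^I(X_{j_k})}\Big)=\frac{\Gamma_J}{\prod_{k=1}^3T^{I\cup j_0}(X_{j_k})}\le\frac{\Gamma_JM_{j_0j_0}}{\det M}.$$
Let $u_J=w^I(X_{j_0})^\top v_\tau^I/T^I(X_{j_0})$. By (2) and Cauchy–Schwarz, $M_{j_0j_0}|u_J|^2\le\|Rv^I_\tau\|_J^2$.

Write $\rho_j^3$ as an integral over three fresh points. The left side of (10) then equals $N^4\,\mathbb E[\Omega_J|u_J|^2]$ for any fixed $J$. There are at least $N^4$ ordered quadruples, so it is at most
$$\mathbb E\sum_J\frac{\Gamma_J}{\det M}\,\|Rv^I_\tau\|_J^2.\tag{11}$$

The difference $z_s=v_s-v_s^I$ satisfies $z_0=(R-R^I)\mathbf f$ and $z_s'=\mathrm iR^Iz_s+\mathrm i(R-R^I)v_s$. Since $e^{\mathrm isR^I}$ is unitary, (3) gives
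$$\|Rv^I_\tau\|_J\le\|Rv_\tau\|_J+\|z_\tau\|\le\|Rv_\tau\|_J+\|r\|_J+\int_0^\tau\|Rv_s\|_J\,ds.\tag{12}$$
The vectors on the right do not depend on $J$, and each has Euclidean norm at most $\|r\|$.

For any vector $y$, we have $\|y\|_J^2\le4\sum_{j\in J}M_{jj}|y_j|^2$. By Cramer's rule, $M_{jj}/\det M$ is the principal minor $\det R_{J\setminus j}$. Lemma 6 below therefore gives
$$\sum_J\frac{\Gamma_J}{\det M}\|y\|_J^2\le4\sum_j|y_j|^2\sum_{J\ni j}\Gamma_J\det R_{J\setminus j}\le C\|y\|^2 .$$
By (12) and Minkowski's inequality, (11) is at most $C(2+\tau)^2B_{n+4}$. This proves (10).

**Step 4: combining the bounds.** Let $\tau\ge1$ and $\bar\mu=\sup_{0\le s\le\tau}\mu(s)$. By (5), (6) and (10),
$$\bar\mu\le\frac{6B}\delta+12B+9\delta\rho\big(B+2\tau\sqrt{B\bar\mu}\big)+\frac{C\tau^2B}{\rho^3}.$$
Choose $\delta=\tau^{-10/11}$ and $\rho=\tau^{4/11}$. Then $\bar\mu\le CB\tau^{10/11}+18\,\tau^{5/11}\sqrt{B\bar\mu}$. Since $\bar\mu$ is finite, $\bar\mu\le CB\tau^{10/11}$. The case $\tau=1$ also covers $[0,1]$. ∎

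### A bound on minors

**Lemma 6.** *Let $0\prec R\preceq1$ be any real symmetric matrix, and define $\Gamma_J$ as in Step 3. For every index $j$,*
$$\sum_{J\ni j}\Gamma_J\det R_{J\setminus j}\le4!\,(3!)^3 .$$

**Proof.** Let $e_a$ be the columns of $R^{1/2}$, and let $P_A$ project onto the span of $\{e_a:a\in A\}$. Since $\sum_be_be_b^\top\preceq1$,
$$\sum_b\|P_Ae_b\|^2\le|A|.\tag{13}$$

Split $J$ into nonempty parts $A$ and $W$, and let $c=\|P_AP_W\|<1$. We first show that $|\gamma_{ab}|\le c$ for $a\in A$ and $b\in W$. If $D$ is the block diagonal part of $R_{JJ}$, then $(1-c)D\preceq R_{JJ}\preceq(1+c)D$. Hence
$$D^{-1}/(1+c)\preceq M\preceq D^{-1}/(1-c).$$
Consider the two vectors with entry $M_{aa}^{-1/2}$ at $a$, entry $\pm M_{bb}^{-1/2}$ at $b$, and zeros elsewhere. The quadratic form $D^{-1}$ takes the same value on both, while $M$ takes the values $2(1\pm\gamma_{ab})$. Thus $\frac{1+|\gamma_{ab}|}{1-|\gamma_{ab}|}\le\frac{1+c}{1-c}$, as required.

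Now order $J$ greedily, starting from $a_0=j$. For $k=1,2,3$, let $A_k=\{a_0,\dots,a_{k-1}\}$, $W_k=J\setminus A_k$ and $c_k=\|P_{A_k}P_{W_k}\|$. For $b\in W_k$, let $\ell_k(b)$ be the distance from $e_b$ to the span of the other vectors indexed by $W_k$. Choose $a_k\in W_k$ to maximize $\|P_{A_k}e_b\|/\ell_k(b)$.

A unit vector $\sum_{b\in W_k}\alpha_be_b$ has $|\alpha_b|\le1/\ell_k(b)$. Therefore
$$c_k\le(4-k)\,\frac{\|P_{A_k}e_{a_k}\|}{\ell_k(a_k)} .$$
By Gram–Schmidt, $\prod_k\ell_k(a_k)^2=\det R_{J\setminus j}$.

Suppose that $j_0=a_m$. The $k$th split separates $j_0$ from $a_{k-1}$ if $k\le m$, and from $a_k$ if $k>m$. These are exactly the three pairs appearing in $\Gamma_J$, so $\Gamma_J\le\prod_kc_k^2$. It follows that
$$\Gamma_J\det R_{J\setminus j}\le(3!)^2\prod_{k=1}^3\|P_{A_k}e_{a_k}\|^2 .$$
By (13), summing the product over $a_3$, then $a_2$, then $a_1$ gives at most $3!$. Each sequence $(a_0,\dots,a_3)$ arises from at most $4!$ ordered quadruples. ∎

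### Proof of Proposition 5

We use two standard facts about an $m\times d$ standard Gaussian matrix $H$ with $d>m+1$. First, $\mathbb E\operatorname{tr}(HH^\top)^{-1}=m/(d-m-1)$. Second, the smallest singular value of $H$ is at least $\sqrt d-\sqrt m-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(a) The weight cannot be dropped.** Let $\eta=n^{-1/4}$, and let $g\sim N(0,1)$ and $\zeta\sim N(0,I_d)$ be independent. With equal probabilities, $X$ is the light point $(\eta g,0,0)$ or the heavy point $(g,g,\zeta)$. Take $f(x)=2x_1-x_2$ and standard Gaussian noise. A coefficient vector $(b_1,b_2,\omega)$ has out-of-sample error
$$\tfrac12\eta^2(b_1-2)^2+\tfrac12(b_1+b_2-1)^2+\tfrac12\|\omega\|^2.\tag{14}$$
Let $z$ list the first coordinates of the light training points, and put $s=\|z\|^2$ and $\xi=\sum_iz_i\epsilon_i$. Choose $\lambda=\mathbb Es=\sqrt n/2$; we do not rescale in this example. Then $\operatorname{Var}s\le3/2$ and $\mathbb E\xi^2=\lambda$.

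Fix $n$ and let $d\to\infty$. The smallest eigenvalue of the heavy block of $K$ diverges almost surely, while the other blocks stay fixed. So $(K+\lambda)^{-1}$ converges to $(zz^\top+\lambda)^{-1}$, padded with zeros.

For RR this gives $(b_1,b_2)\to\big((2s+\xi)/(s+\lambda),\,0\big)$, and the convergence is dominated by $\|\mathbf Y\|/\sqrt\lambda$. Let $Z$ hold the first two columns of the design, and let $H$ hold the vectors $\zeta$ of the heavy points as rows. Since $\omega$ is the ridge fit of the heavy residuals on $H$,
$$\|\omega\|^2\le\operatorname{tr}(HH^\top)^{-1}\,(1+\|Z\|/\sqrt\lambda)^2\|\mathbf Y\|^2 .$$
The expectation of this bound tends to zero. In the limit, $\mathbb E(b_1-1)^2\le(3/2+\lambda)/\lambda^2$. By (14), the ridge risk is at most $Cn^{-1/2}$ for large $d$.

For least squares on a subset of components, the diverging eigenvalues contribute $o(1)$ to $(b_1,b_2)$, uniformly over subsets. When $s>0$ there is exactly one other nonzero eigenvalue. It tends to $s$, and its eigenvector tends to $z/\sqrt s$. So $(b_1,b_2)$ is within $o(1)$ of either $(0,0)$ or $(2+\xi/s,0)$. For large $n$, we have $|\xi/s|\le1/4$ with probability at least $0.995$. For large $d$, (14) is then at least $1/8$ for all subsets, with probability at least $0.99$.

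**(b) The exponent is sharp.** Take $\lambda=1$ and $\sigma=0$. Let $k$ be a large integer, $d=k^2$ and $g\sim N(0,I_d)$. For fixed $k$ we let $n\to\infty$. There are three types of points in $\mathbb R^{1+d}$.

| Type | Probability | $X$ | $f(X)$ |
|---|---|---|---|
| 1 | the remainder | $(4/\sqrt n,\ 0)$ | $17/(4\sqrt n)$ |
| 2 | $1/n$ | $(1,\ g/\sqrt k)$ | $1$ |
| 3 | $(d-100k)/n$ | $(0,\ g)$ | $0$ |

Let $n_1,n_2,n_3$ be the counts in the sample, and let $\beta_0=(1,0)$. The normal equations give $\hat\beta_\lambda-\beta_0=(n_1/n-1)(S+1)^{-1}\beta_0$. This has mean square $O_k(n^{-2})$, and $\mathbb E\|X\|^2=O_k(1/n)$. The vector $\beta_0$ errs only on type 1, where its error is $1/(4\sqrt n)$. Hence $n\,\mathrm{Risk}_n(\hat\beta_\lambda)\to1/16$.

Let $H$ hold the Gaussian vectors of the type 3 points as rows, and let $P_\perp$ project onto its null space. Let $g_2$ be the Gaussian vector of a type 2 point. Consider the event on which all of the following hold:

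- $n_1\ge3n/4$, $n_2=1$ and $90k\le d-n_3\le110k$;
- $\|H^+\|\le1/40$ and $\operatorname{tr}(HH^\top)^{-1}\le k$;
- $81k\le\|P_\perp g_2\|^2\le121k$ and $\|(H^+)^\top g_2\|^2\le k$.

The counts $n_2$ and $n_3$ are asymptotically independent and Poisson. The two Gaussian facts, with the inequalities of Chebyshev and Markov, show that this event has probability at least $1/4$ when $k$ and then $n$ are large.

Work on this event. A label vector $y=(y_1,y_2,y_3)$ in the range of the design has minimum norm preimage $(b,\omega)$, where $b$ fits the type 1 labels and
$$\omega=H^+y_3+\frac{P_\perp g_2}{\|P_\perp g_2\|^2}\Big(\sqrt k\,(y_2-b)-g_2^\top H^+y_3\Big).$$
If $\|y\|=1$, then $|b|\le12^{-1/2}<0.3$ and $\|\omega\|\le1/40+2.3/9<0.3$. So every nonzero eigenvalue of $S$ exceeds 2, and PCA-OLS is the minimum norm fit for all $t\in[1,2]$. For the actual labels, the formula gives $b=17/16$ and $\|\omega\|\ge1/176$.

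A type 3 test point has error $g^\top\omega$. It also satisfies
$$(1-h)^{-1}\le1+\|P_\perp g\|^2+\|(H^+)^\top g\|^2,$$
and the right side has conditional mean at most $112k$. With conditional probability at least $1/2$, we therefore have both $|g^\top\omega|\ge\|\omega\|/2$ and $(1-h)^{-1}\le1120k$. So $n$ times the risk weighted by $(1-h)^a$ is at least a positive constant times $(d-100k)k^{-a}$. This is unbounded in $k$ when $a<2$.

**(c) The threshold cannot be fixed at $\lambda$.** Take $\lambda=1$ and $\sigma=0$. Let $m$ be a large integer and $n=md$. For fixed $m$ we let $d\to\infty$. Define
$$p_k=\frac{e^{-m}m^{k-1}}{(k-1)!}\ \ (k\ge1),\qquad s=1-\sqrt{p_1},\qquad \alpha=\frac s{1-\sum_kp_k/(k-s)} .$$
As $m\to\infty$, both $\alpha$ and $q:=\alpha\sum_kp_k/(k-s)^2$ tend to 1.

Let $e_0,\dots,e_d$ be the standard basis. Take $X=e_j\pm\sqrt{\alpha/n}\,e_0$, with $j$ uniform on $\{1,\dots,d\}$ and an independent fair sign. Let $f(x)=x^\top e_0$. Then $\|X\|^2\le2$, so $1-h\ge1/3$. Also $\|r^U\|^2=e_0^\top S^U(S^U+1)^{-2}e_0\le1/4$. Lemma 1 gives $n\,\mathrm{Risk}_n(\hat\beta_\lambda)\le9/4$.

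Let $n_j$ count the occurrences of $e_j$, and put $c_j=S_{0j}$. Coordinates with $n_j=0$ are null directions orthogonal to $e_0$, and we discard them. On the remaining coordinates,
$$S=\begin{pmatrix}\alpha&c^\top\\ c&\operatorname{diag}(n_j)\end{pmatrix}.$$
By interlacing, this matrix has at most one eigenvalue below 1. A number $\hat s<1$ is an eigenvalue exactly when
$$\alpha-\hat s=\sum_j\frac{c_j^2}{n_j-\hat s}.$$
A second moment calculation gives $\sum_{j:n_j=k}c_j^2\to\alpha p_k$ in $L^2$ for each $k$. Large counts contribute negligibly, because $\mathbb E\|c\|^2=\alpha=\alpha\sum_kp_k$. By the choice of $\alpha$, the limiting equation has the root $s$. Its left side is strictly decreasing and its right side is increasing. So the eigenvalue $\hat s$ exists with probability tending to one, and $\hat s\to s$ in probability.

The corresponding eigenvector is $u=\big(1,\,(-c_j/(n_j-\hat s))_j\big)$, and $\|u\|^2\to1+q$. PCA-OLS with threshold 1 has coefficient error $-u/\|u\|^2$. Since $\mathbb EXX^\top=\operatorname{diag}(\alpha/n,1/d,\dots,1/d)$, its out-of-sample error times $n$ is at least $m\,q/(1+q)^2-o_P(1)$. For large $m$ and then large $d$, it follows that $n\,\mathrm{Risk}^\circ_n(\hat\beta_{PCA,1})\ge m/50$. This is unbounded in $m$. ∎
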